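# LOWER BOUNDS FOR APPROXIMATION BY n-PARAMETER FAMILIES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** A set $F$ of continuous real functions on $[0,1]$ is an *$n$-parameter family* if arbitrary values at any $n$ distinct points are taken by exactly one member of $F$. Motzkin [12], Tornheim [16] and Curtis [2] showed that the Chebyshev theory of polynomial approximation extends to these families: best uniform approximations exist, are unique, are recognized by alternation, and can be computed by exchanging points. Curtis also proved that a convex $n$-parameter family is a translate of a linear one. We ask how much accuracy can be gained by using the nonlinear ones.

For $K\subset C[0,1]$ and $1\le q\le\infty$ put

$$E(K,F)_q=\sup_{g\in K}\inf_{f\in F}\|g-f\|_q,\qquad u_n(K)_q=\inf_F E(K,F)_q,$$

the last infimum being over all $n$-parameter families. The infimum over all $n$-dimensional subspaces is the Kolmogorov width $d_n(K)_q$. We omit the subscript $q$ when it is $\infty$.

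The standard test is the Sobolev ball $W^r_p$. For $r\ge2$ and $1\le p\le2$, polynomials approximate it uniformly with error of order $n^{-r+1/p}$. The best subspaces give $n^{-r+1/p-1/2}$ (Kashin [8]; see also [14]), and splines with free knots give $n^{-r}$. The earlier lower bounds known to us that apply to $n$-parameter families are the general ones of DeVore, Howard and Micchelli [3] and of Maiorov and Ratsaby [11]. They give $n^{-r}$, which is the true order for the wider classes of methods treated there. We show that $n$-parameter families cannot improve on the order attained by polynomials.

The method is set out in § 2. In § 3 we prove that, on every compact convex symmetric class, linear formulas using $2n-1$ function values come within a factor $6$ of the uniform error of any $n$-parameter family. For approximation by arbitrary $n$-dimensional subspaces and $2n$ values, the corresponding factor has exact order $\sqrt n$, by a theorem of Krieg, Pozharska, M. Ullrich and T. Ullrich [10]. In § 4 we obtain

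$$u_n(W^r_p)_q\asymp n^{-r+(1/p-1/q)_+}$$

for all integers $r\ge1$ and all $1\le p,q\le\infty$. In § 5 we show that symmetry is essential. When $r>1/p$, we construct nonlinear $n$-parameter families that attain the order $n^{-r}$ on the part of $W^r_p$ where $g^{(r)}\ge0$. For $p<2$ no linear spaces of dimension $O(n)$ do this in the uniform norm. In § 6 we exhibit $2n+3$ rational functions, any two of which meet at most three times, that cannot all be closely approximated from a family with $n$ or fewer parameters.

**2. An extremal function.** Write $\|f\|_X=\sup_{x\in X}|f(x)|$. Two distinct members of an $n$-parameter family agree at no more than $n-1$ points. Adding a fixed continuous function to all members, or multiplying them by a nonzero constant, gives another $n$-parameter family. We use two known results.

(T) *The member of $F$ with prescribed values at $n$ fixed points depends continuously on those values, in the uniform norm on $[0,1]$* ([16]; [2, Theorem 1]). In particular, the members whose absolute values at these points are at most a given number form a compact set.

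(A) *Let $G$ be a $k$-parameter family on a compact interval, and let $X$ be a closed subset with at least $k+1$ points. If $z$ minimizes $\|\cdot\|_X$ over $G$, then $z$ takes the values $\pm\|z\|_X$ alternately at $k+1$ points of $X$* ([2, Theorem 3 and the remark after it]).

For linear families the following lemma is the existence of the generalized Chebyshev polynomial; see [7, Chapter II].

LEMMA 1. *Let $F$ be an $n$-parameter family, and let $X$ be either $[0,1]$ or a closed subset of $[0,1)$ with at least $n$ points. Suppose that $\varepsilon>0$ and that $\|f_0\|_X\le\varepsilon$ for some $f_0\in F$. Then there are $z\in F$, points $x_1<\dots<x_n$ of $X$, and alternating signs $\sigma_i=\pm1$ such that*

$$\|z\|_X=\varepsilon,\qquad z(x_i)=\sigma_i\varepsilon,\quad i=1,\dots,n.$$

*Proof.* Here closed means closed in $[0,1]$. Suppose first that $X\subset[0,c]$ with $0<c<1$. By (T) the nonempty set $Q=\{f\in F:\|f\|_X\le\varepsilon\}$ is compact. Choose $z\in Q$ with $z(1)$ as large as possible, and let $G=\{f\in F:f(1)=z(1)\}$.

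If some $f\in G$ had $\|f\|_X<\varepsilon$, we could raise its value at $1$ slightly while keeping its values at $n-1$ other points. By (T) the new function would lie in $Q$, contrary to the choice of $z$. Hence $\|z\|_X=\varepsilon$, and $z$ minimizes $\|\cdot\|_X$ over $G$. For $n=1$ this is all that is needed. For $n\ge2$ the set $G$ is an $(n-1)$-parameter family on $[0,c]$, and (A) supplies the points.

For $X=[0,1]$, apply this to the intervals $[0,1-1/j]$, $j\ge2$. The resulting functions are bounded by $\varepsilon$ on $[0,1/2]$. Along a subsequence they converge uniformly on $[0,1]$ to some $z\in F$, their alternation points converge, and their signs are constant. Then $\|z\|_\infty\le\varepsilon$, and $z(x_i)=\sigma_i\varepsilon$ at the limit points. Consecutive limit points are distinct because $z$ has different values there.

We next count intersections with $z$. In the linear case such a count is used to relate the density of a Markov system to the spacing of the zeros of its Chebyshev polynomials; see Borwein and Erdélyi [1, § 4.1]. The count itself does not require linearity.

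LEMMA 2. *With the notation of Lemma 1, let $f^+,f^-\in F$ satisfy $|f^\pm(x_i)|<\varepsilon$ for all $i$.*

(a) *There is no $s\in X\setminus[x_1,x_n]$ with $f^+(s)>\varepsilon$ and $f^-(s)<-\varepsilon$.*

(b) *There are no $s,t\in X$, with no $x_i$ between them, such that*

$$f^+(s)>\varepsilon,\quad f^+(t)<-\varepsilon,\qquad f^-(s)<-\varepsilon,\quad f^-(t)>\varepsilon.$$

*Proof.* Both differences $f^\pm-z$ have the sign $-\sigma_i$ at $x_i$. In particular neither vanishes identically.

In (a), suppose $s<x_1$; the case $s>x_n$ is the same. One of the two functions, call it $f$, has $\sigma_1f(s)>\varepsilon$. Then $f-z$ alternates strictly in sign at $s,x_1,\dots,x_n$. It therefore has $n$ zeros, which is impossible.

In (b), by (a) and by interchanging $f^+$ and $f^-$ if necessary, we may assume $x_i<s<t<x_{i+1}$. One of the two functions has $\sigma_if(s)>\varepsilon$ and $\sigma_if(t)<-\varepsilon$. Then $f-z$ alternates strictly at $x_1,\dots,x_i,s,t,x_{i+1},\dots,x_n$, and so has $n+1$ zeros. This is again impossible.

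**3. Convex symmetric classes.** A class $K$ is *symmetric* if $K=-K$. All classes are assumed nonempty. The error of the best linear formula using $m$ function values is

$$s_m(K)=\inf\ \sup_{g\in K}\Big\|g-\sum_{j=1}^m g(y_j)\varphi_j\Big\|_\infty,$$

where the infimum is over $y_1,\dots,y_m\in[0,1]$ and $\varphi_1,\dots,\varphi_m\in C[0,1]$. Clearly $d_m(K)\le s_m(K)$.

Lemma 2 does not bound the size of a function between $x_i$ and $x_{i+1}$. It only restricts its changes of sign. The next lemma uses convexity to obtain a bound, at the cost of one more point.

LEMMA 3. *Let $H\subset C[0,1]$ be compact, convex and symmetric, let $J$ be a closed subinterval, and let $a>0$. Suppose that no member of $H$ takes on $J$ both a value $\ge a$ and a value $\le-a$. Then there is $t\in J$ such that $\|h\|_J<3a$ for every $h\in H$ with $h(t)=0$.*

*Proof.* Let $M=\max_{h\in H}\|h\|_J$, and choose $h_0\in H$ and $t\in J$ with $h_0(t)=M$. Suppose that $h\in H$, $h(t)=0$ and $\|h\|_J\ge3a$. By symmetry we may assume that $h(s)\le-3a$ for some $s\in J$. Since $M\ge3a$, the number $\theta=a/M$ is at most $1/3$. The function $w=\theta h_0+(1-\theta)h$ belongs to $H$ and satisfies

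$$w(t)=a,\qquad w(s)\le\theta M-\tfrac23\cdot3a=-a.$$

This contradicts the hypothesis.

THEOREM 1. *If $K\subset C[0,1]$ is compact, convex and symmetric, then for every $n\ge1$*

$$d_{2n-1}(K)\le s_{2n-1}(K)\le6\,u_n(K).$$

*Proof.* Let $F$ be an $n$-parameter family and let $\varepsilon>E(K,F)$. Since $0\in K$, Lemma 1 applies with $X=[0,1]$. Put

$$H=\{g\in K:g(x_1)=\dots=g(x_n)=0\}.$$

For $g\in H$ choose $f^\pm\in F$ with $\|f^\pm\mp g\|_\infty<\varepsilon$. Then $|f^\pm(x_i)|<\varepsilon$ for all $i$. Lemma 2(a), applied for $g$ and for $-g$, shows that $|g|<2\varepsilon$ outside $[x_1,x_n]$. Lemma 2(b) shows that $g$ cannot take both a value $\ge2\varepsilon$ and a value $\le-2\varepsilon$ on one interval $[x_i,x_{i+1}]$.

Apply Lemma 3 to $H$ on each of these $n-1$ intervals, with $a=2\varepsilon$. Let $y_1,\dots,y_m$, where $m=2n-1$, list the resulting points together with the $x_i$. We have proved that

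$$g\in K,\quad g(y_1)=\dots=g(y_m)=0\quad\Longrightarrow\quad\|g\|_\infty<6\varepsilon.\tag{1}$$

The passage from (1) to a linear formula is a standard argument going back to Smolyak; see [13, Chapter 4]. Fix $x\in[0,1]$. The vectors $(g(y_1),\dots,g(y_m),g(x))$, $g\in K$, form a compact convex symmetric set, which by (1) omits $(0,\dots,0,6\varepsilon)$. Take a linear functional that is strictly larger at this point than anywhere on the set. Its last coefficient is positive, because the set contains the origin. Normalizing that coefficient and using symmetry, we find numbers $c_j$ with

$$\max_{g\in K}\Big|g(x)-\sum_j c_jg(y_j)\Big|<6\varepsilon.$$

Since $K$ is equicontinuous, the same $c_j$ serve at all points near $x$. Cover $[0,1]$ by finitely many such neighborhoods and combine their coefficients by a continuous partition of unity. This gives continuous functions $\varphi_j$ with $\|g-\sum_j g(y_j)\varphi_j\|_\infty\le6\varepsilon$ on $K$. Taking the infimum over $\varepsilon$ and $F$ completes the proof.

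We do not know the best constant, but no absolute constant will do if $2n-1$ is replaced by $n+o(n)$. To see this, fix $k\ge2$. Take nonnegative continuous functions $h_1,\dots,h_{mk}$ of norm $1$, supported on disjoint intervals ordered from left to right, and let

$$K=\Big\{\sum a_jh_j:\sum|a_j|\le1\Big\}.$$

Any $mk-1$ points miss one of the supports, so $s_{mk-1}(K)\ge1$.

Divide the indices into $m$ consecutive blocks of length $k$. Let $V$ consist of the sums $\sum a_jh_j$ for which $\sum(-1)^ja_j=0$ on each block. Then $V$ has dimension $n=m(k-1)$, and its members have at most $m(k-2)+(m-1)=n-1$ changes of sign. By a theorem of Jones and Karlovitz [6], a space with this property has a basis that is a uniform limit of bases of linear $n$-parameter families. Moreover $h_j-k^{-1}\sum_i(-1)^{i-j}h_i\in V$, the sum being over the block containing $j$. Hence $u_n(K)\le1/k$. Thus $n+n/(k-1)-1$ points require a constant of at least $k$, however large $m$ is.

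**4. Sobolev classes in the $L_q$ norm.** For an integer $r\ge1$ and $1\le p\le\infty$ let

$$I^r\varphi(x)=\int_0^x\frac{(x-t)^{r-1}}{(r-1)!}\varphi(t)\,dt,$$

$$W^r_p=\{I^r\varphi:\|\varphi\|_p\le1\},\qquad W^r_{p,+}=\{I^r\varphi:\|\varphi\|_p\le1,\ \varphi\ge0\}.$$

Note that $\|I^r\varphi\|_\infty\le\|\varphi\|_1$, and that every member of $W^r_p$ is a difference of two members of $W^r_{p,+}$.

Fix a smooth function $\psi$ on the line, with support in $(0,1)$, equal to $1$ on $[1/5,2/5]$ and to $-1$ on $[3/5,4/5]$. Given $N$, put

$$J_k=\Big(\frac{k-1}N,\frac kN\Big),\qquad g_k(x)=\psi(Nx-k+1),\qquad k=1,\dots,N.$$

An error that is small in $L_q$ may still be large at the points $x_i$ of Lemma 1. We avoid this difficulty by choosing the set $X$ at random.

LEMMA 4. *Let $N=2n$ and $K=\{0,\pm g_1,\dots,\pm g_N\}$. Then $u_n(K)_q\ge N^{-1/q}/100$ for $1\le q\le\infty$.*

*Proof.* Suppose that an $n$-parameter family $F$ contains functions $f_0$ and $f_k^\pm$ whose $L_q$ distances from $0$ and $\pm g_k$, respectively, are less than $N^{-1/q}/100$. If $e$ is one of the corresponding errors, the set $\{|e|\ge1/2\}$ has measure at most $1/(50N)$. Indeed, it is empty for $q=\infty$, and otherwise its measure is at most $2^q\|e\|_q^q\le50^{-q}/N$.

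Choose $a_k$ uniformly from the second fifth of $J_k$, and $b_k$ uniformly from the fourth fifth. Let $X$ be the set of these $2N$ points. The fifths are disjoint and have length $1/(5N)$, so for each error $e$ the probability that $\|e\|_X\ge1/2$ is at most $1/10$.

Call $k$ *good* if both $\|f_k^\pm\mp g_k\|_X<1/2$. The expected number of indices that are not good is at most $N/5$. The probability that there are $N/2$ or more of them is therefore at most $2/5$. Since $2/5+1/10<1$, we can fix $X$ so that $\|f_0\|_X<1/2$ and more than $n$ indices are good.

Apply Lemma 1 to this $X$ with $\varepsilon=1/2$. For some good $k$ the interval $J_k$ contains no $x_i$. Then $g_k(x_i)=0$, and so $|f_k^\pm(x_i)|<1/2$ for all $i$. As $g_k(a_k)=1$ and $g_k(b_k)=-1$, the functions $f_k^\pm$ and the points $a_k,b_k$ contradict Lemma 2(b).

THEOREM 2. *Let $r\ge1$ be an integer, let $1\le p,q\le\infty$, and put $\alpha=r-(1/p-1/q)_+$. There are positive constants $c,C$, independent of $n$, such that*

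$$c\,n^{-\alpha}\le u_n(W^r_p)_q\le C\,n^{-\alpha}.$$

*The polynomials of degree less than $n$ attain the upper bound.*

*Proof.* Let $N=2n$ and $\gamma=1/\|\psi^{(r)}\|_\infty$. The functions $0$ and $\pm\gamma N^{-r+1/p}g_k$ lie in $W^r_p$. Lemma 4 and a change of scale give

$$u_n(W^r_p)_q\ge\frac{\gamma}{100}N^{-r+1/p-1/q}.$$

This is the lower bound for $p\le q$.

For $p>q$ an elementary count is enough. The function $g=\gamma N^{-r}\sum_kg_k$ lies in $W^r_\infty$, and so is a difference of two members of $W^r_{\infty,+}$. If $E(W^r_{\infty,+},F)_1<\varepsilon$, there is therefore a difference $h$ of two members of $F$ with $\|g-h\|_1<2\varepsilon$. Either $h\equiv0$ or $h$ has at most $n-1$ zeros. Hence there are $n$ intervals $J_k$ on each of which $h\ge0$ throughout or $h\le0$ throughout. On a fifth of each of them $|g-h|\ge\gamma N^{-r}$. It follows that $2\varepsilon>\gamma N^{-r}/10$. Thus, for all $p$ and $q$,

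$$u_n(W^r_p)_q\ge u_n(W^r_{p,+})_q\ge u_n(W^r_{\infty,+})_1\ge\frac{\gamma}{20}(2n)^{-r}.\tag{2}$$

The upper bound is classical. If $\alpha=0$ it follows from $\|g\|_\infty\le1$ on $W^r_p$. If $\alpha>0$, the inequalities of Jackson and Nikol'skii (see [4]) show that a periodic function $G$ is approximated in $L_q$, by trigonometric polynomials of degree less than $n$, with error at most $Cn^{-\alpha}\|G^{(r)}\|_p$.

Given $g=I^r\varphi\in W^r_p$, extend it to the line by setting $\varphi=0$ outside $[0,1]$. Multiply it by a fixed smooth function equal to $1$ on $[0,1]$ and to $0$ outside $[-3/2,3/2]$, and call the product $\tilde g$. Then $G(\theta)=\tilde g(2\cos\theta)$ is even, and $\|G^{(r)}\|_p$ is bounded independently of $g$. Its approximant may be taken even, and is then an algebraic polynomial of degree less than $n$ in $x=2\cos\theta$. Since $|dx|\le2|d\theta|$, this polynomial approximates $g$ on $[0,1]$ as required.

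For $r\ge2$ and $q>\max(p,2)$, the width $d_n(W^r_p)_q$ has order $n^{-r+(1/p-1/2)_+}$ [14, Chapter VII]. In this range all $n$-parameter families fall behind the best linear spaces by a power of $n$. The obstruction also applies to individual functions.

COROLLARY. *With $r,p,q,\alpha$ as in Theorem 2, let $F_n$ be an $n$-parameter family for each $n$, and let $\omega_n>0$ satisfy $n^\alpha\omega_n\to0$. Then some $g\in W^r_p$ has*

$$\limsup_{n\to\infty}\ \omega_n^{-1}\inf_{f\in F_n}\|g-f\|_q=\infty.$$

*Proof.* Otherwise the unit ball of $L_p$ is covered by the closed sets

$$Z_j=\{\varphi\in L_p:\inf_{f\in F_n}\|I^r\varphi-f\|_q\le j\omega_n\text{ for all }n\},\qquad j=1,2,\dots.$$

By Baire's theorem some $Z_j$ contains a closed ball, with center $\varphi_0$ and radius $\delta>0$. The families $(F_n-I^r\varphi_0)/\delta$ then show that $u_n(W^r_p)_q\le j\omega_n/\delta$, contrary to Theorem 2.

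**5. Classes without symmetry.** Because $W^r_p\subset W^r_{p,+}-W^r_{p,+}$, the errors of any linear space on these two classes differ by a factor of at most $2$. The following nonlinear families behave quite differently.

LEMMA 5. *Let $n>r$, and let $\Phi:\mathbb R\to\mathbb R$ be continuous and strictly increasing, with $\Phi(t)-\eta t$ bounded for some $\eta>0$. Then the functions*

$$Q+I^r(\Phi\circ P),\tag{3}$$

*where $Q$ and $P$ are polynomials with $\deg Q<r$ and $\deg P<n-r$, form an $n$-parameter family.*

*Proof.* Suppose that the functions given by $(Q,P)$ and $(\tilde Q,\tilde P)$ agree at $n$ points. By Rolle's theorem $\Phi\circ P$ and $\Phi\circ\tilde P$ agree at $n-r$ distinct points. Since $\Phi$ is injective, $P=\tilde P$, and then $Q=\tilde Q$.

For existence, let $v\in\mathbb R^n$ be the vector of coefficients of $Q$ and $P$. The values of (3) at $n$ given points have the form $Av+B(v)$, where $B$ is continuous and bounded, and $A$ is the linear map obtained on replacing $\Phi(t)$ by $\eta t$. The first paragraph, applied to $\eta t$, shows that $A$ is invertible. For any $y\in\mathbb R^n$ the continuous map $v\mapsto A^{-1}(y-B(v))$ has bounded range, and hence a fixed point by Brouwer's theorem. This fixed point solves the interpolation problem.

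The next lemma is a classical fact from Markov's moment problem [9]. We include its short proof.

LEMMA 6. *Let $\varphi$ be measurable, with $0\le\varphi\le M$, on a compact interval $\Delta$. There is a step function $\chi$ on $\Delta$, with values in $\{0,M\}$ and at most $r$ jumps, such that $\int_\Delta t^j\chi\,dt=\int_\Delta t^j\varphi\,dt$ for $0\le j<r$.*

*Proof.* The vectors $(\int_\Delta t^j\chi\,dt)_{j=0}^r$, for measurable $\chi$ with $0\le\chi\le M$, form a compact convex subset of $\mathbb R^{r+1}$. Among those whose first $r$ coordinates are the moments of $\varphi$, take the one with the largest last coordinate. It is a boundary point. A supporting hyperplane gives a nonzero polynomial $R$ of degree at most $r$ such that the corresponding $\chi$ maximizes $\int_\Delta R\chi$. Hence, almost everywhere, $\chi=M$ where $R>0$ and $\chi=0$ where $R<0$.

THEOREM 3. *Let $r\ge1$ be an integer, let $1\le p,q\le\infty$, and suppose $r>1/p$. There are positive constants $c,C$, depending only on $r$, such that*

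$$c\,n^{-r}\le u_n(W^r_{p,+})_q\le C\,n^{-r}.$$

*Proof.* The lower bound is (2). For the upper bound we may take $q=\infty$. Since $u_n(W^r_{p,+})\le1$, we may also assume $n\ge3r+2$. Put

$$m=\Big\lfloor\frac{n-r}{2(r+1)}\Big\rfloor,$$

so that $m\ge1$ and $m\ge n/(8(r+1))$. Choose a positive integer $M$ with $M^{-1}\le m^{-r}$ if $r\ge2$, and with $M^{-1+1/p}\le m^{-1}$ if $r=1$. Then choose $0<\eta<1$ with

$$\eta+2nM\eta^{1/n}\le m^{-r}.$$

Let $F$ be the family (3) with

$$\Phi(t)=\eta t+M\min\{1,\max\{0,t/\eta\}\}.$$

We show that every $g=I^r\varphi\in W^r_{p,+}$ is within $3m^{-r}$ of $F$, by replacing $\varphi$ three times.

First let $\varphi_1$ be obtained by averaging $\varphi$ over each of $M$ equal subintervals of $[0,1]$. Then $0\le\varphi_1\le M$ and $\|\varphi_1\|_1\le1$. The function $D=I^1(\varphi-\varphi_1)$ vanishes at the points of subdivision. On each subinterval, $|D|$ is at most the integral of $\varphi$ over that subinterval. Hence $\|D\|_1\le M^{-1}$ and $\|D\|_\infty\le M^{-1+1/p}$. Using the first estimate when $r\ge2$ and the second when $r=1$, we obtain

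$$\|I^r(\varphi-\varphi_1)\|_\infty\le m^{-r}.\tag{4}$$

Next divide $[0,1]$ into $2m$ intervals $\Delta$ with $\int_\Delta(1+\varphi_1)\le1/m$. Apply Lemma 6 to $\varphi_1$ on each, and let $\chi$ be the resulting function on $[0,1]$. In the integral defining $I^r(\varphi_1-\chi)(x)$, the intervals lying to the left of $x$ contribute nothing, since the moments agree. On the interval $\Delta$ containing $x$, the contributions of $\varphi_1$ and of $\chi$ both lie between $0$ and $|\Delta|^{r-1}\int_\Delta\varphi_1$. Therefore

$$\|I^r(\varphi_1-\chi)\|_\infty\le m^{-r}.\tag{5}$$

Finally let $t_1,\dots,t_d$ be the jumps of $\chi$ in $(0,1)$. Their number satisfies $d\le2mr+2m-1<n-r$. Choose the sign of $P(x)=\pm\prod_j(x-t_j)$ so that, apart from finitely many points, $\chi=M$ exactly where $P>0$. On $[0,1]$ we have $|P|\le1$, and $|P(x)|<\eta$ is possible only if $|x-t_j|<\eta^{1/n}$ for some $j$. Thus

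$$\|I^r(\chi-\Phi\circ P)\|_\infty\le\|\chi-\Phi\circ P\|_1\le\eta+2nM\eta^{1/n}\le m^{-r}.\tag{6}$$

Since $I^r(\Phi\circ P)\in F$, the theorem follows from (4), (5) and (6).

For $1<p<\infty$ the class $W^r_{p,+}$ is compact and convex. Any $m$ points miss one of $m+1$ intervals $J_k$, and testing a linear formula on the corresponding multiple of $g_k$ gives

$$s_m(W^r_{p,+})\ge\tfrac12s_m(W^r_p)\ge\tfrac\gamma2(m+1)^{-r+1/p}.$$

Without symmetry, Theorem 1 therefore fails by a factor of order at least $n^{1/p}$. For $p<2$ we also have, by [14, Chapter VII],

$$d_n(W^r_{p,+})\ge\tfrac12d_n(W^r_p)_2\ge c\,n^{-r+1/p-1/2}.$$

In that range the families of Theorem 3 improve by a power of $n$ on the uniform error of every linear space of dimension $O(n)$.

**6. Functions that meet at most three times.** A set of functions can lie in an $n$-parameter family only if any two of them meet at most $n-1$ times. One may ask for a converse. In the related setting of pseudolines, where any two curves cross once, Goodman, Pollack, Wenger and Zamfirescu [5] proved that every finite arrangement extends to a topological projective plane. Snoeyink and Hershberger [15] extended Levi's enlargement lemma to curves meeting at most twice. They also showed that, for $k\ge3$, a system of curves meeting pairwise at most $k$ times cannot always be enlarged, with the same bound, by a curve through $k+1$ given points.

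This leaves open whether functions meeting at most $k$ times always lie in a family with some larger number of parameters depending only on $k$. They need not, even approximately.

THEOREM 4. *For every $n\ge1$ there is a set $K$ of $2n+3$ rational functions of degree at most $2$, bounded by $1$ on the real line, such that any two agree at no more than three points, while*

$$E(K,F)\ge3/8$$

*for every $m$-parameter family $F$ on $[0,1]$ with $m\le n$.*

*Proof.* Let $N=n+1$, let $c_k$ be the midpoint of $J_k$, and put

$$\rho(t)=\frac{2t}{1+t^2},\qquad R_k(x)=\rho\big(16N(x-c_k)\big),\qquad K=\{0,\pm R_1,\dots,\pm R_N\}.$$

The difference of two distinct members of $K$ has a nonzero numerator of degree at most $3$, which proves the assertion about intersections. Since $|\rho(t)|\le2/|t|$, we have $|R_k|\le1/4$ outside $J_k$. At the points $c_k\pm1/(16N)$ of $J_k$ we have $R_k=\pm1$.

Suppose $E(K,F)<3/8$. Apply Lemma 1 with $X=[0,1]$ and $\varepsilon=5/8$. It gives $m<N$ alternation points, so some $J_k$ contains none of them. Choose $f^\pm\in F$ with $\|f^\pm\mp R_k\|_\infty<3/8$. Then $|f^\pm(x_i)|<5/8$ for all $i$, and the four inequalities in Lemma 2(b) hold at $s=c_k+1/(16N)$ and $t=c_k-1/(16N)$. This contradiction proves the theorem.
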